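# The least number of stationary points in analytic unconstrained formulations of standard quadratic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a standard quadratic optimization problem (StQP), a quadratic form in $n$ variables is minimized over the standard simplex. Bomze, Grippo and Palagi recast it as the unconstrained minimization of a quartic Rayleigh quotient. For generic data this quotient has up to $(3^n-1)/2$ stationary points on projective space. We ask whether another formulation can do with fewer. We allow any number of variables, and any objective and recovery map that are jointly real analytic in the variables and in the data near the zero matrix, subject to a compactness condition. If stationary points yield feasible points and every strict local solution is recovered, the answer is no: in the generic worst case the quotient is exactly optimal. If the formulation is exact for global minimizers, at least $2^{n-3}$ stationary points are spurious on a non-null set of instances. With feasibility this bound becomes $3^{n-2}$, which the quotient matches within a factor $9/2$.

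**Key Words:** standard quadratic optimization, unconstrained formulation, spurious stationary points, squared variables.

## 1 Introduction and preliminaries

### 1.1 Unconstrained formulations and their stationary points

Let $n\ge2$, let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices, and let $e$ be the vector of ones. The StQP with data $A\in\mathcal S^n$ is

$$\min\{\varphi_A(y)=\tfrac12y^\top Ay:\ y\in\Delta\},\qquad \Delta=\{y\in\mathbb R^n_+:\ e^\top y=1\}.\tag{1}$$

Bomze and Palagi [4] removed the sign constraints by squaring the variables. Building on this, Bomze, Grippo and Palagi [3] proposed to minimize either of the functions

$$f_A(x)=\frac{x^\top XAXx}{2\|x\|^4},\qquad \Psi_A(x)=\tfrac12\big(\gamma+f_A(x)\big)\|x\|^4-\|x\|^2,\tag{2}$$

where $X=\operatorname{Diag}(x)$ and $\gamma>0$ is large enough. A point of $\Delta$ is recovered as $y_i=x_i^2/\|x\|^2$. Local and global minimizers are preserved. However, both functions can have *spurious* stationary points, for which $y$ is not a Karush-Kuhn-Tucker (KKT) point of (1).

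In [3] these points are filtered out by second-order conditions, and this approach has been extended to general objectives and constraints [8, 12, 13]. Levin, Kileel and Boumal [12, Theorem 2.4] showed that a change of variables cannot remove them: for every smooth map $\phi$ from a manifold onto $\Delta$, some linear objective composed with $\phi$ has a spurious stationary point. Their theorem does not count these points. It also does not cover objectives with penalty terms or multiplier variables, or recovery maps that depend on the data. The classical obstruction to smooth exact penalties [2] likewise concerns one particular form of objective.

We ask how few stationary points a formulation of (1) can have if nothing is prescribed about its form except analyticity. Let $N$ and $N_{\rm sp}$ be the worst-case numbers of stationary points and of spurious ones, ignoring null sets of matrices. Table 1 lists our results, with the classes of Definition 1. The quotient $f$ belongs to all of them. To our knowledge, no lower bounds of this kind have been given before.

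| analytic formulation | quantity | lower bound | value for $f$ |
|---|---|---|---|
| feasible, locally complete | $N$ | $(3^n-1)/2$ | $(3^n-1)/2$ |
| feasible, globally complete | $N$ | $3^{n-1}$ | $(3^n-1)/2$ |
| parametrization | $N_{\rm sp}$ | $(3^n-2^n-1)/2$ | $(3^n-2^n-1)/2$ |
| feasible, exact | $N_{\rm sp}$ | $3^{n-2}$ | $(3^n-2^n-1)/2$ |
| exact | $N_{\rm sp}$ | $2^{n-3}$ | $(3^n-2^n-1)/2$ |

Table 1: The bounds of Theorems 6, 7 and 9.

The method is to expand a stationary point in real powers of a small parameter and to change signs in the expansion, which produces further stationary points. This idea is adapted from the theory of fans and algebraically constructible functions in real algebraic geometry [5, 15], where it explains divisibility of numbers of real solutions by powers of two. We combine it with a family of StQPs on which the contributions of all faces add up, and with a homological argument that produces spurious points.

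The rest of this section fixes definitions and tools. Section 2 treats the total count and parametrizations. Section 3 treats spurious points of exact formulations, and Section 4 discusses the scope of the results.

### 1.2 Optimality conditions on faces

Put $\mu=Ay-(y^\top Ay)e$. A point $y\in\Delta$ is a KKT point of (1) if $\mu\ge0$; then $\mu_i=0$ whenever $y_i>0$. For a nonempty $S\subseteq[n]=\{1,\dots,n\}$ consider the linear system in $(y,\lambda)$

$$(Ay)_i=\lambda\ \ (i\in S),\qquad y_i=0\ \ (i\notin S),\qquad e^\top y=1.\tag{3}$$

If it is nonsingular, we write $y^S(A)$ for its solution, a rational function of $A$. Solutions of (3) lying in $\Delta$ are known as generalized KKT points [1].

We call $A$ *regular* if (3) is nonsingular for every $S$. The identity is regular, so almost every matrix is regular. For regular $A$, a KKT point with support $S$ equals $y^S(A)$.

### 1.3 Analytic formulations

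Let $M$ be a real analytic submanifold, without boundary, of some Euclidean space. Open sets, spheres and projective spaces are examples. Since (1) is unaffected by positive scaling of $A$, we only ask a formulation to handle small matrices.

**Definition 1** An *analytic formulation* consists of such a manifold $M$, a compact set $K\subseteq M$, an open neighbourhood $\mathcal U$ of the zero matrix in $\mathcal S^n$, and real analytic maps

$$F:\mathcal U\times M\to\mathbb R,\qquad T:\mathcal U\times M\to\mathbb R^n.$$

A stationary point $z$ of $F_A=F(A,\cdot)$ *represents* the point $T(A,z)$. It is *spurious* if $T(A,z)$ is not a KKT point of (1). The formulation has one of the following properties if the stated condition holds for every $A\in\mathcal U$.

- *Feasible:* every stationary point represents a point of $\Delta$.
- *Globally complete:* some global solution of (1) is represented by a stationary point in $K$.
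- *Locally complete:* every strict local solution of (1) is represented by a stationary point in $K$.
- *Exact:* $\{F_A\le c\}\subseteq K$ for some $c>\inf F_A$, and a stationary point minimizes $F_A$ globally if and only if it represents a global solution of (1).

The formulation is a *parametrization* if $F_A=\varphi_A\circ\phi$ and $T(A,z)=\phi(z)$ for an analytic map $\phi:M\to\Delta$ with $\phi(K)=\Delta$.

We write $N(F)$ for the least number, possibly infinite, that bounds the number of stationary points of $F_A$ for almost all $A\in\mathcal U$. We define $N_{\rm sp}(F)$ in the same way for spurious points. Points are counted without multiplicity.

The quotient is constant on lines through the origin, so we regard it as a function on $M=K=\mathbb{RP}^{n-1}$. It is a parametrization, and it is feasible, exact, and locally and globally complete.

**Proposition 2 (Upper bounds for the quotient)** *We have $N(f)\le(3^n-1)/2$ and $N_{\rm sp}(f)\le(3^n-2^n-1)/2$.*

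*Proof.* Let $A$ be regular. By the gradient formula [3, (8)], a line with support $S$ is stationary exactly when the recovered point solves (3). At most $2^{|S|-1}$ lines do so, and $\sum_{S\ne\emptyset}2^{|S|-1}=(3^n-1)/2$. Stationary lines with $S=[n]$ are never spurious. □

The quartic $\Psi$ also fits Definition 1, with $M=\mathbb R^n\setminus\{0\}$, $\mathcal U=\{A:\max|A_{ij}|<\gamma\}$ and $K=\{1/(4\gamma)\le\|x\|^2\le4/\gamma\}$. Its nonzero stationary points are the two points with $\|x\|^2=1/(\gamma+f_A(x))$ on each stationary line of $f_A$. Its counts are therefore twice those of the quotient.

### 1.4 Tools from real analytic geometry

*Definable* means definable in the real field with restricted analytic functions and all real power functions. We enlarge $K$ to a finite union of closed coordinate cubes, which preserves the properties in Definition 1. Then $F$, $T$ and stationarity are definable for $z\in K$ and $A$ in a small cube around zero. We use four known facts.

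**(T1)** This structure is o-minimal and has definable choice. A definable function of $t>0$ either vanishes for all small $t$, or equals $t^{r_0}G(t^{r_1},\dots,t^{r_d})$ for all small $t$. Here $G$ is a convergent real power series with $G(0)\neq0$, $r_0\in\mathbb R$, and $r_1,\dots,r_d>0$ [16]; see also [10].

**(T2)** A compact definable set can be triangulated so that a given continuous definable real function becomes affine on each simplex [7].

**(T3)** In a triangulated real analytic set of dimension $d$, each $(d-1)$-simplex is a face of an even number of $d$-simplices. This is a local property [6, 17]. Hence for a nonempty compact analytic set $Z$ of dimension $d$, the sum of the $d$-simplices defines a nonzero class $[Z]\in H_d(Z;\mathbb Z_2)$.

**(T4)** An analytic function $g$ takes finitely many values at its stationary points in a compact set. Let $V\subseteq M$ be a compact domain with smooth, possibly empty, boundary, along which $-\nabla g$ points strictly inward. If all stationary points of $g$ in $V$ minimize $g$ on $V$, then the gradient flow is a deformation retraction of $V$ onto this set of minimizers. Both statements follow from the Łojasiewicz gradient inequality [11, 14].

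## 2 Counting stationary points

### 2.1 A nested family of StQPs

For $y\in\mathbb R^n$ write $Y_k=y_1+\dots+y_k$. Given numbers $a_k,b_k$ for $2\le k\le n$, put $a_1=0$ and define $Q(a,b)\in\mathcal S^n$ by

$$y^\top Q(a,b)\,y=\sum_{k=2}^n\big(a_ky_k^2+b_kY_{k-1}^2\big).\tag{4}$$

Take exponents

$$0<\beta_n<\alpha_n<\beta_{n-1}<\alpha_{n-1}<\dots<\beta_2<\alpha_2,$$

of which the first $2n-3$ are the logarithms of the first $2n-3$ primes, while $\alpha_2$ is the logarithm of any larger prime. They are linearly independent over $\mathbb Q$. A *test curve* is a curve

$$A(t)=Q(a,b)+a_2^{\nu}B,\qquad a_k=\pm t^{\alpha_k},\quad b_k=\pm t^{\beta_k},\quad t>0.\tag{5}$$

Here $B\in\mathcal S^n$ is arbitrary. The integer $\nu\ge2$ depends only on $n$ and is fixed in the next proof. The term with $B$ serves only to make the instances generic.

There are $4^{n-1}$ sign patterns in (5). The $2^{n-1}$ patterns with $a_kb_k>0$ for all $k\ge2$ are called *matched*. The pattern *adapted to $S$* has $a_k,b_k>0$ for $k\in S\setminus\{\min S\}$, and $a_k,b_k<0$ for all other $k\ge2$. Statements about curves are meant for all sufficiently small $t$, and $g\sim h$ means $g/h\to1$ as $t\to0$.

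**Lemma 3 (Faces of the test problems)** *Every test curve is regular. Let $S\ne\emptyset$, $m=\min S$ and $y=y^S(A(t))$.*

*(a) For every sign pattern,*

$$y_j\sim Y_j\sim\prod_{k\in S,\ k>j}\frac{a_k}{b_k}\qquad(j\in S),\tag{6}$$

$$\mu_j\sim-b_jY_j\quad(j\notin S,\ j>m),\qquad\mu_j\sim-a_my_m\quad(j<m).\tag{7}$$

*(b) For the pattern adapted to $S$, the point $y$ is a strict local solution of (1). If $1\in S$, it is the unique global solution.*

*(c) Let $\{1,2\}\subseteq S$. Take the pattern adapted to $S$, but replace $a_2$ by $0$. Then (1) has a unique global solution $\bar y$. Its support is $S\setminus\{1\}$, and it satisfies (6) on this support. Its multipliers satisfy $\mu_1=0$ and $\mu_j>0$ for $j\notin S$. The objective is strictly convex on the face of $\Delta$ indexed by $S$.*

*Proof.* First let $B=0$. Then $(Ay)_i=a_iy_i+\sum_{k>i}b_kY_{k-1}$. Suppose that $y$ vanishes outside $S$, that $i\in S$ and $j>i$, and that no element of $S$ lies strictly between $i$ and $j$. Then

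$$(Ay)_j-(Ay)_i=a_jy_j-a_iy_i-(b_{i+1}+\dots+b_j)Y_i.\tag{8}$$

Setting (8) to zero for consecutive elements of $S$ determines $y$ linearly from $y_m$. Take $y_m=1$, so that $y_m=Y_m$. If $y_i\sim Y_i$, then (8) gives $a_jy_j\sim b_jY_i$. Hence $Y_i/y_j\sim a_j/b_j\to0$, and $y_j\sim Y_j$. By induction $e^\top y\neq0$. So (3) is nonsingular, and normalizing gives (6).

The first part of (7) follows from (8) with $y_j=0$. For $j<m$ we have $(Ay)_j-(Ay)_m=-a_my_m$. This proves (a).

For the adapted pattern, (a) gives $y_j>0$ on $S$ and $\mu_j>0$ outside $S$. Write $S=\{k_1<\dots<k_r\}$. Let $d\ne0$ be supported on $S$ with $e^\top d=0$, and put $D_l=d_{k_1}+\dots+d_{k_l}$. Then

$$d^\top Ad=a_mD_1^2+\sum_{l=2}^ra_{k_l}d_{k_l}^2+\sum_{l=1}^{r-1}(b_{k_l+1}+\dots+b_{k_{l+1}})D_l^2.\tag{9}$$

The middle sum is nonnegative. The coefficients in the last sum are asymptotic to $b_{k_{l+1}}>0$, and $a_m=o(b_{k_2})$. Thus $d^\top Ad>0$, and $y$ is a strict local solution.

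Now let $1\in S$. Let $w_k$ be the minimum of (4), truncated at index $k$, over the simplex in $\mathbb R^k$. Then $w_1=0$, $w_{k-1}=o(|b_k|)$, and by homogeneity

$$w_k=\min_{0\le s\le1}\ a_ks^2+(b_k+w_{k-1})(1-s)^2,\tag{10}$$

where $s$ is the $k$th coordinate. For $k\in S$ both coefficients are positive, so there is a unique minimizer, and it lies in $(0,1)$. For $k\notin S$ we have $b_k+w_{k-1}<a_k<0$, so the unique minimizer is $s=0$. By induction the global solution is unique and has support $S$. This proves (b).

For (c), the problem truncated at $k=2$ has the unique solution $(0,1)$, and the induction (10) continues from there. The proof of (a) never divides by $a_m$, so it applies to $S\setminus\{1\}$ with $a_2=0$. It gives the claims on coordinates and multipliers. Strict convexity follows from (9). The matrix $B$ plays no role in (c).

Finally let $B$ be arbitrary. Regularity, (a) and (b) follow from the leading terms of the following quantities, which are nonzero where used above:

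- the determinants of the systems (3);
- the coordinates, partial sums and multipliers in (6) and (7);
- the leading principal minors of the form (9) in a fixed basis;
- when $1\in S$, the differences $\varphi_A(y^R)-\varphi_A(y^S)$ for $R\ne S$.

These differences are positive in (b), because every $y^R$ is feasible for a matched pattern. The numerators and denominators of all these quantities form a finite list of polynomials in $A$ that depends only on $n$. Choose $\nu\ge2$ larger than their degrees. Along a curve with $B=0$, such a polynomial is a linear combination of powers $t^r$ with $r\le(\nu-1)\alpha_2$. Adding $a_2^\nu B$ changes it by $O(t^{\nu\alpha_2})$, which preserves a nonzero leading term. □

For the all-positive pattern, (4) is at least $t^{\alpha_2}\|y\|^2$. Hence that test curve is positive definite.

**Lemma 4 (Test curves detect non-null sets)** *Let $\mathcal B\subseteq\mathcal S^n$. Suppose that for every $B$ some test curve (5), with signs and $\alpha_2$ depending on $B$, lies in $\mathcal B$ for all small $t$. Then $\mathcal B$ is not a null set.*

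*Proof.* Take $t=1/j$ with $j$ a large integer. Only countably many pairs $(a,b)$ arise in this way, and the corresponding sets $a_2^{-\nu}(\mathcal B-Q(a,b))$ cover $\mathcal S^n$. □

### 2.2 Conjugate stationary points

Let $\Lambda$ be an additive subgroup of $\mathbb R$. A *$\Lambda$-series* is a sum $g(t)=\sum c_\lambda t^\lambda$ with real coefficients and exponents $0\le\lambda\in\Lambda$. We require that it have finitely many nonzero terms below each bound on $\lambda$, and that it converge absolutely for small $t>0$. A nonzero series is asymptotic to its first term, whose exponent we call $\operatorname{ord}g$. In particular it has a constant nonzero sign for small $t$. We put $\operatorname{ord}0=\infty$.

A *character* is a homomorphism $\chi:\Lambda\to\{\pm1\}$. It defines the conjugate series

$$g^\chi(t)=\sum\chi(\lambda)c_\lambda t^\lambda.$$

Conjugation is an involution that preserves constant terms and orders. For nonzero series $g,h$,

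$$g/h\sim ct^\lambda\quad\Longrightarrow\quad g^\chi/h^\chi\sim\chi(\lambda)\,ct^\lambda.\tag{11}$$

If $g$ is a vector of $\Lambda$-series and $H$ is analytic near $g(0)$, then $H(g)$ is a $\Lambda$-series and

$$H(g)^\chi=H(g^\chi).\tag{12}$$

To see this, substitute $g-g(0)$ into the Taylor series of $H$. The result converges absolutely for small $t$ and can be rearranged, and $\chi$ turns sums of exponents into products of signs.

**Lemma 5 (Conjugation)** *Let an analytic formulation and a test curve $A(t)$ be given. Let $z(t)\in K$ be a definable curve of stationary points of $F_{A(t)}$, representing $y(t)$. Then there is a finitely generated group $\Lambda$, containing all $\alpha_k,\beta_k$ and having at least $4^{n-1}$ characters, with the following properties.*

*(a) For each $\chi$, the curve $A^\chi$ is the test curve obtained by multiplying $a_k$ by $\chi(\alpha_k)$ and $b_k$ by $\chi(\beta_k)$. The function $F_{A^\chi(t)}$ has a stationary point $z^\chi(t)$ representing $y^\chi(t)$.*

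*(b) Different characters that give the same sign pattern give different points $z^\chi(t)$.*

*(c) If the formulation is feasible and $Y_{k-1}/y_k\sim t^{\alpha_k-\beta_k}$ for some $k$, then every character satisfies $\chi(\alpha_k)=\chi(\beta_k)$.*

*Proof.* By (T1), $z(t)$ has a limit in $K$. In an analytic chart around this limit, (T1) expands its coordinates as series whose exponents lie in a finitely generated group. Let $\Lambda$ be generated by the $\alpha_k$, the $\beta_k$, and those exponents that occur in $z$ with a nonzero coefficient. It is free abelian of finite rank at least $2n-2$, so it has at least $4^{n-1}$ characters.

The curve $z^\chi$ has the same limit as $z$, so it stays in the chart. Also $A^\chi(t)\to0$. Applying (12) to $\nabla_zF$ and to $T$ proves (a).

Two different characters that agree on all $\alpha_k,\beta_k$ differ on an exponent occurring in $z$. Their conjugates of $z$ then differ by a nonzero series, which proves (b).

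In (c), both $y$ and $y^\chi$ lie in $\Delta$. By (11) this forces $\chi(\alpha_k-\beta_k)=1$. □

We will repeatedly use that a condition $\chi(\lambda)=1$ retains at least half of any group of characters. This applies in particular to a condition $\chi(\alpha_k)=\chi(\beta_k)$.

### 2.3 Quotient formulation vs. other formulations

**Theorem 6 (Least number of stationary points)** *A feasible, locally complete analytic formulation satisfies*

$$N(F)\ge\frac{3^n-1}2,$$

*and the quotient attains equality. A feasible, globally complete analytic formulation satisfies $N(F)\ge3^{n-1}$.*

*Proof.* Fix $B$ and $\alpha_2$. Let $S$ range over all nonempty subsets of $[n]$ in the first case, and over those containing $1$ in the second.

Take the test curve adapted to $S$. By Lemma 3(b) and definable choice, there is a definable curve $z_S(t)\in K$ of stationary points representing $y^S(A(t))$. Apply Lemma 5 to it. By (6) and Lemma 5(c), the equality $\chi(\alpha_k)=\chi(\beta_k)$ is automatic for the $|S|-1$ indices $k\in S\setminus\{\min S\}$. Imposing it for the other $n-|S|$ indices leaves at least

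$$4^{n-1}/2^{n-|S|}=2^{n-1}\,2^{|S|-1}$$

characters. Each gives a matched test curve together with a stationary point, and these pairs are distinct by Lemma 5(b).

Conjugation preserves the support $S$ of the represented point, so different sets $S$ give different pairs. There are $2^{n-1}$ matched patterns. One of them therefore has at least $\sum_S2^{|S|-1}$ stationary points for all small $t$. This sum is $(3^n-1)/2$ in the first case and $3^{n-1}$ in the second.

Since $B$ was arbitrary, Lemma 4 gives the lower bounds. Proposition 2 gives equality for the quotient. □

**Theorem 7 (Least number of spurious points of a parametrization)** *Every analytic parametrization has at least $(3^n-2^n-1)/2$ spurious stationary points on a non-null set of positive definite matrices. Thus the quotient minimizes $N_{\rm sp}$ among analytic parametrizations.*

*Proof.* Take a test curve with the all-positive pattern. It is positive definite, and by (6) each $y^S$ lies in $\Delta$ and has support $S$. Hence $y^{[n]}$ is the only KKT point.

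For a nonempty $S\ne[n]$ choose a definable curve $z_S(t)\in K$ with $\phi(z_S)=y^S$. For $j\notin S$, the nonnegative function $\phi_j$ vanishes at $z_S$, so its differential vanishes there. Also $\sum_jd\phi_j=0$. By (3), the point $z_S$ is stationary.

By Lemma 5(c), requiring $\chi(\alpha_k)=\chi(\beta_k)=1$ for all $k$ imposes at most $2n-2-(|S|-1)$ conditions. Thus at least $2^{|S|-1}$ distinct conjugates of $z_S$ belong to the original matrix. They represent points with support $S$, so they are spurious. Sum over $S$ and apply Lemma 4 and Proposition 2. □

## 3 Spurious stationary points of exact formulations

Theorem 6 by itself says nothing about spurious points, since many stationary points might represent the same KKT point. We therefore first produce one spurious point, and then conjugate it.

### 3.1 A solution reaching the boundary

**Lemma 8 (Extra stationary points at a change of support)** *Let the analytic formulation be exact. Let $A(u)\in\mathcal U$ and $y(u)\in\mathbb R^n$ be analytic near $u=0$. Assume that $y(u)$ is the unique global solution of (1) for $u\ge0$, and that $y(u)\notin\Delta$ for $u<0$.*

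*Then, for every $\eta>0$, there are $u\ne0$ arbitrarily close to $0$ for which $F_{A(u)}$ has a stationary point in $K$ whose represented point is within $\eta$ of $y(0)$ and is not a global solution. If the formulation is feasible, these $u$ can be taken positive.*

*Proof.* Write $F_u=F_{A(u)}$, and let $Z_u$ be its set of global minimizers. By exactness, $Z_u$ is a nonempty compact subset of $K$. For $u\ge0$ it consists of the stationary points representing $y(u)$, so it is an analytic set.

Choose $c>\min F_0$ close to the minimum and put $V=\{F_0\le c\}$. By compactness and (T4), we can arrange that $V\subseteq K$, that $\|T(A(0),z)-y(0)\|<\eta$ on $V$, and that all stationary points of $F_0$ in $V$ lie in $Z_0$. For some $\delta>0$ and all $|u|<\delta$ we then have:

- $Z_u\subseteq\operatorname{int}V$;
- $-\nabla F_u$ points strictly inward along $\partial V$;
- $\|T(A(u),z)-y(0)\|<\eta$ on $V$.

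Consider

$$W=\{(u,z)\in(-\delta,\delta)\times V:\ \nabla F_u(z)=0,\ T(A(u),z)=y(u)\}.$$

This is an analytic subset of $(-\delta,\delta)\times\operatorname{int}V$, and its fibre over $u\ge0$ is $Z_u$. If $W$ has points with $u<0$ arbitrarily close to $0$, the first assertion holds. This cannot happen for a feasible formulation. So we may shrink $\delta$ and assume that $W$ has no point with $u<0$.

Suppose that the conclusion fails for positive $u$. After shrinking $\delta$ again, exactness shows that all stationary points of $F_u$ in $V$ lie in $Z_u$, for $0\le u<\delta$. By (T4), the inclusion $Z_u\subseteq V$ then induces an isomorphism in homology with coefficients in $\mathbb Z_2$. By (T3), all these $Z_u$ have the same dimension $d$, namely the largest degree in which $V$ has nonzero homology. Moreover

$$[Z_u]\ne0\quad\text{in }H_d(V;\mathbb Z_2).\tag{13}$$

It follows that $\dim W=d+1$.

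Fix $u_1\in(0,\delta)$. By (T2), triangulate the compact set $W\cap\{u\le u_1\}$ so that $u$ is affine on each simplex. Choose $u_0\in(0,u_1)$ different from the values of $u$ at the vertices. Form the mod 2 chain consisting of the parts of all $(d+1)$-simplices that lie in $\{u\le u_0\}$.

By (T3), the faces of this chain that come from $d$-simplices cancel in pairs. Its boundary is therefore the sum of the sections of the $(d+1)$-simplices at level $u_0$, which is the fundamental cycle of $Z_{u_0}$. Projecting to $V$ gives $[Z_{u_0}]=0$ in $H_d(V;\mathbb Z_2)$. This contradicts (13). □

### 3.2 Exponential lower bounds

**Theorem 9 (Number of spurious points)**

*(a) Every exact analytic formulation satisfies $N_{\rm sp}(F)\ge2^{n-3}$.*

*(b) Every feasible, exact analytic formulation satisfies $N_{\rm sp}(F)\ge3^{n-2}$.*

*(c) Every feasible, exact analytic formulation has at least $2^{n-2}$ spurious stationary points on a non-null set of positive definite matrices.*

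*Proof.* Fix $B$ and put $L=1+\sum_{k\ge3}(\alpha_k-\beta_k)$. This number does not involve $\alpha_2$, which will be chosen in Step 2. Let $S$ range over the $2^{n-2}$ sets containing $\{1,2\}$.

*Step 1: one spurious point for each $S$.* Take the pattern adapted to $S$ and fix a small $t$. Treat $a_2=u$ as a free parameter in (5), and call the resulting matrix $A(t,u)$. Let $\bar y(t)$ be the solution at $u=0$ given by Lemma 3(c).

By strict convexity on the face $S$, the point $\hat y(u)=y^S(A(t,u))$ is defined and analytic near $u=0$. Since $\mu_1=0$ at $\bar y$, we have $\hat y(0)=\bar y$. The equation $(A\hat y)_1=(A\hat y)_2$ reads

$$b_2\hat y_1=u\hat y_2+O(u^\nu).$$

Hence $\hat y(u)$ is feasible for small $u\ge0$ and infeasible for small $u<0$.

There is $\eta_0>0$ such that, for small $|u|$, every KKT point within $\eta_0$ of $\bar y$ has $\mu_j>0$ outside $S$. Such a point lies on the face $S$ and is the unique minimizer on that face. Global solutions tend to $\bar y$ as $u\to0$. So the global solution is unique, and it is the only KKT point within $\eta_0$ of $\bar y$. For $u\ge0$ it is $\hat y(u)$.

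Apply Lemma 8 with $\eta=\min\{\eta_0,t^L\}$. For some $u\ne0$ arbitrarily close to $0$, there is a spurious stationary point $z\in K$ with

$$\|T(A(t,u),z)-\bar y(t)\|<t^L.\tag{14}$$

*Step 2: passing to a test curve.* The set of small pairs $(t,u)$ for which such a $z$ exists is definable. By o-minimality there are a sign $\epsilon_S$ and a positive definable function $\delta_S$ such that, for all small $t$, this set contains every $(t,u)$ with $0<\epsilon_Su<\delta_S(t)$. For a feasible formulation we can take $\epsilon_S=1$. By (T1) we can choose $\alpha_2$ so large that $t^{\alpha_2}<\delta_S(t)$ for all $S$ and all small $t$.

Now $A(t)=A(t,\epsilon_St^{\alpha_2})$ is a test curve. Choose along it a definable curve $z_S(t)\in K$ of spurious stationary points satisfying (14), and let $y(t)$ be the represented point. By (6), the nonzero coordinates of $\bar y$ are asymptotic to powers of $t$ with exponent at most $L-1$. Hence (14) gives

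$$\{j\ge2:\ \operatorname{ord}y_j<L\}=S\setminus\{1\},\tag{15}$$

$$Y_{k-1}/y_k\sim t^{\alpha_k-\beta_k}\qquad(k\in S\setminus\{1,2\}).\tag{16}$$

Apply Lemma 5 to $z_S$. Conjugation preserves (15), so conjugates arising from different sets $S$ are different.

*Step 3: if $\chi(\alpha_2)=\chi(\beta_2)=1$, then $z_S^\chi$ is spurious.* Suppose instead that $y^\chi(t)$ is a KKT point of $A^\chi(t)$ for arbitrarily small $t$. Let $R$ be the common support of $y$ and $y^\chi$. The series $e^\top y^\chi-1$ and $(A^\chi y^\chi)_i-(A^\chi y^\chi)_j$, for $i,j\in R$, then vanish identically. Conjugating back shows that $y=y^R(A)$. By (6) and (15), $R$ is either $S$ or $S\setminus\{1\}$.

In both cases, (6) and (7) give $y_j>0$ for $j\in S\setminus\{1\}$ and $\mu_j>0$ for $j\notin S$. Since $y$ is not a KKT point, the violation occurs at index $1$. Thus, again by (6) and (7),

$$y_1/y_2\sim-t^{\alpha_2-\beta_2}\ \text{ if }R=S,\qquad\mu_1/y_2\sim-t^{\alpha_2}\ \text{ if }R=S\setminus\{1\}.$$

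By (11), the respective ratio is still negative after conjugation. This is impossible at a KKT point.

*Step 4: counting.* For each $S$, at least $4^{n-2}$ characters satisfy the conditions of Step 3. The resulting test curves have $b_2>0$, which leaves $2\cdot4^{n-2}$ sign patterns. There are $2^{n-2}$ sets $S$, so some pattern carries at least $2^{n-3}$ spurious points.

Now assume feasibility, so that $a_2>0$ as well. Require in addition that $\chi(\alpha_k)=\chi(\beta_k)$ for all $k\ge3$. By (16) and Lemma 5(c), this is automatic for $k\in S$. At least

$$4^{n-2}/2^{n-|S|}=2^{n-2}\,2^{|S|-2}$$

characters remain. They give matched patterns with $a_2,b_2>0$, and there are $2^{n-2}$ such patterns. One of them carries at least $\sum_S2^{|S|-2}=3^{n-2}$ spurious points.

Finally take $S=[n]$ and require also that $\chi(\beta_k)=1$ for $k\ge3$. At least $2^{n-2}$ characters remain. They all give the all-positive test curve, which is positive definite.

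Since $B$ was arbitrary, Lemma 4 turns these three counts into (a), (b) and (c). □

## 4 Scope of the bounds

The bounds do not depend on the dimension of $M$, on the degree of $F$, or on the cost of evaluating $F$. No nondegeneracy of the stationary points is assumed. Among feasible, locally complete analytic formulations, additional variables, multipliers and penalty terms therefore cannot lower the worst-case count of the quotient of [3] by even one point.

The proofs use joint analyticity in $(A,z)$, including at $A=0$. They say nothing about piecewise defined functions, such as the continuously differentiable exact penalties of [9], or about formulations whose parameters depend nonanalytically on $A$. The test instances are badly scaled, and we give no lower bound on the measure of the non-null sets. The results count stationary points and do not bound the running time of any algorithm.

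Three gaps remain. For feasible, globally complete formulations, the least $N$ is determined within a factor $3/2$. For feasible, exact formulations, the least $N_{\rm sp}$ is determined within a factor $9/2$. For exact formulations without feasibility, we know only that the least $N_{\rm sp}$ grows exponentially, with base between $2$ and $3$.

## References

[1] G. Beretta, A. Torcinovich, and M. Pelillo. On generalized KKT points for the Motzkin-Straus program. arXiv:2305.08519 (2023).

[2] D.P. Bertsekas. Necessary and sufficient conditions for a penalty method to be exact. *Mathematical Programming* **9** 87–99 (1975).

[3] I.M. Bomze, L. Grippo, and L. Palagi. Unconstrained formulation of standard quadratic optimization problems. Technical Report 12, Dipartimento di Informatica e Sistemistica, Sapienza Università di Roma (2010).

[4] I.M. Bomze and L. Palagi. Quartic formulation of standard quadratic optimization problems. *Journal of Global Optimization* **32** 181–205 (2005).

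[5] I. Bonnard. Un critère pour reconnaître les fonctions algébriquement constructibles. *Journal für die reine und angewandte Mathematik* **526** 61–88 (2000).

[6] A. Borel and A. Haefliger. La classe d'homologie fondamentale d'un espace analytique. *Bulletin de la Société Mathématique de France* **89** 461–513 (1961).

[7] M. Coste. *An Introduction to O-minimal Geometry*. Istituti Editoriali e Poligrafici Internazionali, Pisa, 2000.

[8] L. Ding and S.J. Wright. On squared-variable formulations. arXiv:2310.01784 (2023).

[9] G. Di Pillo and L. Grippo. A continuously differentiable exact penalty function for nonlinear programming problems with inequality constraints. *SIAM Journal on Control and Optimization* **23** 72–84 (1985).

[10] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal* **84** 497–540 (1996).

[11] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier* **48** 769–783 (1998).

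[12] E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, version of March 2024.

[13] Q. Li, D. McKenzie, and W. Yin. From the simplex to the sphere: faster constrained optimization using the Hadamard parametrization. arXiv:2112.05273 (2021).

[14] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pp. 87–89. CNRS, Paris, 1963.

[15] C. McCrory and A. Parusiński. Algebraically constructible functions: real algebra and topology. arXiv:math/0202086 (2002).

[16] C. Miller. Expansions of the real field with power functions. *Annals of Pure and Applied Logic* **68** 79–94 (1994).

[17] D. Sullivan. Combinatorial invariants of analytic spaces. In *Proceedings of Liverpool Singularities Symposium I*, Lecture Notes in Mathematics **192**, pp. 165–168. Springer, Berlin, 1971.
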